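# On Switched and Fixed PE Decompositions of Bounded Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PE decomposition of Mejia Uzeda and Broucke splits a regressor into a persistently exciting (PE) part and a non-PE part, provided the regressor is regular. This paper extends it to every bounded regressor. The subspace carrying the PE part stays fixed, while the complement along which one projects may switch among finitely many subspaces, with arbitrarily long dwell time. For a regressor in $\mathbb R^q$ and a PE part of the largest possible dimension $r$, almost every choice of $r(q-r)+1$ complements works. For $0<r<q$ this statement can fail with one complement fewer. Switching is unavoidable for some smooth regressors in $\mathbb R^3$. We characterize when a single complement suffices, recover the original theorem, and show that one complement suffices for the state of any stable single-input linear time-invariant system with bounded input.

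## I. Introduction

An adaptive law learns an unknown parameter $\psi\in\mathbb R^q$ from the signal $w^\top(t)\psi$, where $w(t)\in\mathbb R^q$ is a known regressor. How much can be learned depends on the Gram matrices
$$G(t,T):=\frac1T\int_t^{t+T}w(\tau)w^\top(\tau)\,d\tau .$$

**Definition 1.** The regressor $w$ is *persistently exciting* (PE) if, for some $\beta,T>0$, the bound $G(t,T)\succeq\beta I$ holds at every $t\ge0$.

For bounded regressors, PE is equivalent to exponential stability of the gradient law [1], [2]. When PE fails, one would like to isolate the part of the regressor that is still exciting. The autocovariance does this when it exists [3]. Other works postulate PE in a subspace [4]–[6], or a lower bound on some of the eigenvalues of $G(t,T)$ [7].

Mejia Uzeda and Broucke [8] start instead from the *non-PE set*
$$\mathcal W^\star:=\{\alpha\in\mathbb R^q:\alpha^\top w\text{ is not PE}\}.$$
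They call $w$ *non-PE* if $\mathcal W^\star=\mathbb R^q$, and *regular* if $w$ is bounded and $\mathcal W^\star$ is a subspace. Their *PE subspace* is $\mathcal W:=(\mathcal W^\star)^\perp$.

**Theorem 1** ([8, Theorem 2]). *Let $w$ be regular and let $\mathcal V$ be any complement of $\mathcal W$. In coordinates adapted to $\mathcal W\oplus\mathcal V=\mathbb R^q$, the component of $w$ in $\mathcal W$ is PE and the component in $\mathcal V$ is non-PE.*

This is also the form of the decomposition used in recent work on adaptive load balancing [9], and we know of no version for non-regular regressors. Regularity is a real restriction. It can fail for the state of a stable filter whose input alternates between two frequencies on longer and longer intervals.

We remove this hypothesis. Section II introduces the limit subspaces of a bounded regressor and uses them to build a regressor that no constant change of coordinates can split. Section III proves the main result: every bounded regressor has a PE decomposition if $\mathcal V$ may switch among finitely many complements. We determine exactly which complements work, bound how many are needed, and obtain a remainder with a stronger property than being non-PE. Theorem 1 is a special case. Section IV gives conditions, which do not require regularity, under which no switching is needed. Section V shows that the largest dimension of the PE part is the number of uniformly exponentially decaying singular values of the gradient law.

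## II. Limit Subspaces of Regressors

Regressors are measurable functions on $[0,\infty)$. We write $P_{\mathcal X}$ for the orthogonal projection on a subspace $\mathcal X$, and $s_k(\cdot)$ for the $k$-th largest singular value. The distance between two subspaces is $\|P_{\mathcal X}-P_{\mathcal Y}\|$. The $k$-dimensional subspaces of $\mathbb R^q$ form a compact manifold $\mathrm{Gr}(k)$ of dimension $k(q-k)$.

"Almost every" subspace refers to the rotation-invariant probability measure. On $\mathrm{Gr}(q-k)$, this is the law of the kernel of a standard Gaussian $k\times q$ matrix.

The $d$-dimensional Hausdorff measure is $\mathcal H^d$, and $\mathcal H^0$ is counting measure. For $d>0$, a set is $\mathcal H^d$-null if it can be covered by countably many balls whose radii $\rho_j$ have $\sum_j\rho_j^d$ arbitrarily small.

### A. Limit Subspaces and the Non-PE Set

A non-PE regressor need never be small. Consider
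$$w(t)=(\cos\theta(t),\sin\theta(t)),\qquad\theta(t)=\log(1+t).\tag{1}$$
It is orthogonal to any given $\alpha$ at arbitrarily late times, and $\dot w\to0$. Hence it is non-PE, although $\|w\|=1$. This motivates a stronger notion.

**Definition 2.** A signal $v$ is *uniformly non-PE* if the scalar $\|v\|$ is not PE, that is,
$$\inf_{t\ge0}\int_t^{t+T}\|v(\tau)\|^2d\tau=0\quad\text{for every }T>0.$$

Such a signal is non-PE. By convention, a signal in $\mathbb R^0$ is both PE and uniformly non-PE.

**Definition 3.** A subspace $\mathcal X\subseteq\mathbb R^q$ is a *limit subspace* of $w$ if $P_{\mathcal X^\perp}w$ is uniformly non-PE. The least dimension $r$ of a limit subspace is the *rank of PE* of $w$.

Thus $w$ stays close to $\mathcal X$, in mean square, on arbitrarily long intervals. The whole space is always a limit subspace, so $r$ is well defined. Let $\mathcal G$ be the set of all limits of sequences $G(t_n,T_n)$ with $t_n\ge0$ and $T_n\to\infty$. Passing to such limits is in the spirit of the method of limiting equations [10].

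**Lemma 1.** *Let $w(t)\in\mathbb R^q$ be bounded.*

a) *$\mathcal X$ is a limit subspace if and only if $\operatorname{Im}G\subseteq\mathcal X$ for some $G\in\mathcal G$.*

b) *$\mathcal W^\star=\bigcup\mathcal X^\perp$ and $\mathcal W=\bigcap\mathcal X$, where $\mathcal X$ ranges over the limit subspaces.*

c) *The limit subspaces form a compact set.*

d) *Adding a bounded signal that tends to zero does not change the limit subspaces. For invertible $S$, the limit subspaces of $Sw$ are the images under $S$ of those of $w$.*

e) *For $1\le k\le q$, we have $k\le r$ if and only if $\inf_t s_k(G(t,T))>0$ for some $T>0$.*

*Proof.* a) Put $P=P_{\mathcal X^\perp}$. If $\mathcal X$ is a limit subspace, choose $t_n$ with $\int_{t_n}^{t_n+n}\|Pw\|^2\le1$. A subsequence of $G(t_n,n)$ converges to some $G\in\mathcal G$ with $\operatorname{tr}(PGP)=0$. Since $G\succeq0$, this gives $\operatorname{Im}G\subseteq\mathcal X$.

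Otherwise $\|Pw\|$ is PE with some constants $\beta,T$. An interval of length $T'\ge T$ contains at least $T'/(2T)$ non-overlapping intervals of length $T$. Hence $\operatorname{tr}(PGP)\ge\beta/2$ for all $G\in\mathcal G$, and no such $G$ has its image in $\mathcal X$.

b) A non-zero $\alpha$ lies in $\mathcal W^\star$ exactly when the hyperplane $\alpha^\perp$ is a limit subspace. Any subspace containing a limit subspace is again one. This gives the first identity, and orthogonal complements give the second.

c) We have $\|P_{\mathcal X^\perp}w\|\le\|P_{\mathcal Y^\perp}w\|+\|P_{\mathcal X}-P_{\mathcal Y}\|\sup\|w\|$. So the limit subspaces form a closed subset of the compact set of all subspaces.

d) The averages over $[t,t+T]$ of the norm of a bounded vanishing signal tend to zero as $T\to\infty$, uniformly in $t$. Adding such a signal therefore leaves $\mathcal G$ unchanged. Multiplying by $S$ replaces $\mathcal G$ with $S\mathcal GS^\top$. Now apply a).

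e) If the infimum is zero for every $T$, some $G\in\mathcal G$ has rank less than $k$, so $r<k$ by a). Conversely, let $r<k$ and let $\mathcal X$ be a limit subspace of dimension $r$. The Courant–Fischer theorem gives $s_k(G(t,T))\le\operatorname{tr}(P_{\mathcal X^\perp}G(t,T)P_{\mathcal X^\perp})$, whose infimum over $t$ is zero. □

By e), $r$ is the largest rank for which the eigenvalue bound defining semi-PE in [7] holds. By b), $r\ge\dim\mathcal W$. The inequality can be strict even for a regular regressor: (1) has $r=1$ and $\mathcal W=\{0\}$.

### B. Pathological Regressors

Smoothness places no restriction on the limit subspaces. The following construction extends the pulse train example of [8, Section II].

**Proposition 1.** *Let $\mathfrak F$ be a non-empty compact set of subspaces of $\mathbb R^q$. There is a smooth regressor, bounded together with each of its derivatives, whose limit subspaces are exactly the subspaces containing a member of $\mathfrak F$.*

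*Proof.* Take $q$ smooth functions of unit $L^2$ norm with disjoint compact supports in $(0,1)$. Stack them and extend with period one. This gives $v(t)\in\mathbb R^q$ with $\int_j^{j+1}vv^\top=I$ for every integer $j$.

Let $\mathcal X_1,\mathcal X_2,\dots$ list a countable dense subset of $\mathfrak F$, with each member repeated infinitely often. Divide $[0,\infty)$ into consecutive intervals $J_n$ of length $n$, and set $w=P_{\mathcal X_n}v$ on $J_n$. Since $v$ vanishes near the integers, $w$ is smooth with bounded derivatives.

Suppose $\mathcal Y\supseteq\mathcal X\in\mathfrak F$. On $J_n$ we have $\|P_{\mathcal Y^\perp}w\|\le\|P_{\mathcal X_n}-P_{\mathcal X}\|\sup\|v\|$. This tends to zero along a subsequence, so $\mathcal Y$ is a limit subspace.

If $\mathcal Y$ contains no member of $\mathfrak F$, compactness gives $c>0$ with $\operatorname{tr}(P_{\mathcal Y^\perp}P_{\mathcal X}P_{\mathcal Y^\perp})\ge c$ for all $\mathcal X\in\mathfrak F$. Then $\int_j^{j+1}\|P_{\mathcal Y^\perp}w\|^2\ge c$ for all integers $j\ge0$, so $\|P_{\mathcal Y^\perp}w\|$ is PE. □

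It follows that Theorem 1 cannot be extended to all bounded regressors merely by choosing the two subspaces more carefully.

**Proposition 2.** *There is a smooth bounded $w(t)\in\mathbb R^3$ for which no constant invertible $S$ gives $Sw=(w_1,w_2)$ with $w_1$ PE and $w_2$ non-PE, whatever the sizes of the blocks.*

*Proof.* Let $a(\theta)=(\cos\theta,\sin\theta,\cos3\theta)$ and apply Proposition 1 to the planes $a(\theta)^\perp$. By Lemma 1b), $\mathcal W^\star$ is the union of the lines $\mathbb Ra(\theta)$.

For $\nu\ne0$, the function $\nu^\top a(\theta)$ is a non-zero trigonometric polynomial that is negated by $\theta\mapsto\theta+\pi$. It therefore has at least one zero, and only finitely many in $[0,2\pi)$. So every plane $\nu^\perp$ contains a line of $\mathcal W^\star$, and no plane is contained in $\mathcal W^\star$.

The rows of $S$ producing $w_1$ span a subspace that meets $\mathcal W^\star$ only at zero. The remaining rows span a subspace contained in $\mathcal W^\star$. Both subspaces have dimension at most one, so $S$ is not invertible. □

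### C. Properties of Limit Subspaces

The next lemma turns a question about excitation into one of linear algebra.

**Lemma 2.** *Let $w(t)\in\mathbb R^q$ be bounded and let $D_1,\dots,D_m\in\mathbb R^{k\times q}$, with $k\ge1$. The following statements are equivalent.*

a) *For each limit subspace $\mathcal X$, some $i$ satisfies $D_i\mathcal X=\mathbb R^k$.*

b) *There are $\beta,T_0>0$ such that, for each $t\ge0$ and $T\ge T_0$, some $i$ satisfies $D_iG(t,T)D_i^\top\succeq\beta I$.*

c) *There are $\beta,T>0$ such that, for each integer $j\ge0$, some $i$ satisfies $D_iG(jT,T)D_i^\top\succeq\beta I$.*

*Proof.* Suppose b) fails. Then there are $t_n\ge0$ and $T_n\ge n$ with $\lambda_{\min}(D_iG(t_n,T_n)D_i^\top)<1/n$ for all $i$. A subsequential limit $G\in\mathcal G$ makes every $D_iGD_i^\top$ singular. By Lemma 1a), $\mathcal X=\operatorname{Im}G$ is a limit subspace. Since $G\succeq0$, we have $D_i\mathcal X=\operatorname{Im}(D_iGD_i^\top)\ne\mathbb R^k$ for all $i$. Thus a) implies b). That b) implies c) is immediate.

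Suppose a) fails for $\mathcal X$. Choose unit vectors $y_i$ with $D_i^\top y_i\in\mathcal X^\perp$. For any $T>0$ and all $i$,
$$y_i^\top D_iG(jT,T)D_i^\top y_i\le\frac{\max_l\|D_l\|^2}{T}\int_{jT}^{(j+1)T}\|P_{\mathcal X^\perp}w\|^2 .$$
Every closed interval of length $2T$ contains some $[jT,(j+1)T]$. So the right side has infimum zero over $j$, and c) fails. □

For $m=1$, the three statements say that $D_1w$ is PE. Together with Lemma 1b), this recovers the fact that a bounded signal is PE if and only if all non-trivial combinations of its components are PE [4].

We now show that a) holds generically when the family of subspaces is small. The proof adapts the covering argument for generic projections [11], [12]. It also uses a standard reduction of the smallest singular value to distances between rows; see [13].

**Lemma 3.** *Let $1\le k\le p\le q$, $m\ge1$ and $c=p-k+1$. Let $\mathfrak F\subseteq\mathrm{Gr}(p)$ satisfy $\mathcal H^{mc}(\mathfrak F)=0$. For almost every $(D_1,\dots,D_m)\in(\mathbb R^{k\times q})^m$, each $\mathcal X\in\mathfrak F$ satisfies $D_i\mathcal X=\mathbb R^k$ for some $i$.*

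*Proof.* Let the $D_i$ be independent standard Gaussian matrices. Fix $\mathcal X\in\mathrm{Gr}(p)$ and let the columns of $Q$ be an orthonormal basis of it. Then $s_k(D_iP_{\mathcal X})=s_k(D_iQ)$, and $D_iQ$ is a standard Gaussian $k\times p$ matrix.

If $s_k(D_iQ)\le\varepsilon$, then $\|y^\top D_iQ\|\le\varepsilon$ for a unit vector $y$. Some entry of $y$ has modulus at least $k^{-1/2}$. So some row of $D_iQ$ lies within $\sqrt k\,\varepsilon$ of the span of the others. Conditionally on the other rows, that distance is the norm of a standard Gaussian vector in $\mathbb R^c$, whose density is at most one. A union bound over the rows and independence over $i$ give
$$\Pr\Big(\max_i s_k(D_iP_{\mathcal X})\le\varepsilon\Big)\le C\varepsilon^{mc},\qquad C=\big(k(2\sqrt k)^c\big)^m.\tag{2}$$

Fix $L,\eta>0$. Cover $\mathfrak F$ by balls in $\mathrm{Gr}(p)$ with centres $\mathcal X_j$ and radii $\rho_j$ such that $\sum_j\rho_j^{mc}<\eta$. Suppose that $\|D_i\|\le L$ for all $i$ and that the conclusion fails for some $\mathcal X\in\mathfrak F$. Then $s_k(D_iP_{\mathcal X})=0$ for all $i$. If $\mathcal X$ lies in the $j$-th ball, it follows that $\max_is_k(D_iP_{\mathcal X_j})\le L\rho_j$.

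By (2), all such tuples lie in a set of probability at most $CL^{mc}\eta$. Let $\eta\to0$, and then take the union over integers $L$. □

## III. The PE Decomposition

We use the projection pairs of [8]. Let $\mathcal W_\circ\in\mathrm{Gr}(k)$. Fix $U_\circ\in\mathbb R^{q\times k}$ with image $\mathcal W_\circ$ and $D_\circ\in\mathbb R^{(q-k)\times q}$ with kernel $\mathcal W_\circ$. Each complement $\mathcal V$ of $\mathcal W_\circ$ determines unique matrices $D_{\mathcal V}$ and $U_{\mathcal V}$ with
$$\operatorname{Ker}D_{\mathcal V}=\operatorname{Im}U_{\mathcal V}=\mathcal V,\qquad D_{\mathcal V}U_\circ=I,\qquad D_\circ U_{\mathcal V}=I.$$
They satisfy $U_\circ D_{\mathcal V}+U_{\mathcal V}D_\circ=I$. Given complements $\mathcal V_1,\dots,\mathcal V_m$ and a switching signal $\sigma(t)\in\{1,\dots,m\}$, we can therefore write
$$w=U_\circ w_{\rm pe}+U_{\mathcal V_\sigma}w_\perp,\qquad w_{\rm pe}:=D_{\mathcal V_\sigma}w,\qquad w_\perp:=D_\circ w.\tag{3}$$
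Neither $\mathcal W_\circ$ nor $w_\perp$ depends on $\sigma$.

**Definition 4.** Equation (3) is a *PE decomposition* of degree $k$, with dwell time $T>0$ and level $\beta>0$, if $w_\perp$ is non-PE and, on every interval $I_j=[jT,(j+1)T)$ with $j=0,1,\dots$, the signal $\sigma$ is constant and
$$\frac1T\int_{I_j}w_{\rm pe}w_{\rm pe}^\top\succeq\beta I.\tag{4}$$
The decomposition is *uniform* if $w_\perp$ is uniformly non-PE. It is *fixed* if $m=1$.

By (4), $w_{\rm pe}$ is PE with constants $\beta/2$ and $2T$. We require (4) between consecutive switching times so that the switching itself cannot be the source of excitation. A fixed decomposition is precisely a splitting of the kind in Theorem 1.

**Definition 5.** A set $\mathfrak F\subseteq\mathrm{Gr}(k)$ is a *$k$-base* of $w$ if every limit subspace of $w$ contains a member of $\mathfrak F$.

**Theorem 2 (PE Decomposition of Bounded Regressors).** *Let $w(t)\in\mathbb R^q$ be bounded, with rank of PE $r$. Let $\mathcal W_\circ\in\mathrm{Gr}(k)$ satisfy $\mathcal W_\circ^\perp\subseteq\mathcal W^\star$, and let $m\ge1$.*

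a) *Complements $\mathcal V_1,\dots,\mathcal V_m$ of $\mathcal W_\circ$ yield a PE decomposition for some $\sigma$ if and only if*
$$\text{each limit subspace }\mathcal X\text{ satisfies }\mathcal X+\mathcal V_i=\mathbb R^q\text{ for some }i.\tag{C}$$
*In that case there are $\beta,T_0>0$ such that every dwell time $T\ge T_0$ is attained with level $\beta$.*

b) *If $w$ has a $k$-base $\mathfrak F$ with $\mathcal H^m(\mathfrak F)=0$, then (C) holds on an open set of $m$-tuples of full measure.*

c) *Any limit subspace of dimension $r$ may be taken as $\mathcal W_\circ$. Then $w_\perp$ is uniformly non-PE, and b) applies with $m=r(q-r)+1$.*

*In particular, every bounded regressor has a uniform PE decomposition of degree $r$ with at most $r(q-r)+1$ complements.*

*Proof.* The rows of $D_\circ$ span $\mathcal W_\circ^\perp\subseteq\mathcal W^\star$, so $w_\perp$ is non-PE. Parts a) and b) are trivial for $k=0$, so in proving them we take $k\ge1$.

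a) The map $D_{\mathcal V_i}$ is onto and has kernel $\mathcal V_i$. Hence $D_{\mathcal V_i}\mathcal X=\mathbb R^k$ if and only if $\mathcal X+\mathcal V_i=\mathbb R^q$. Thus (C) is statement a) of Lemma 2 for these maps.

A PE decomposition gives statement c) of that lemma, and therefore (C). Conversely, (C) gives the constants $\beta,T_0$ of statement b). For $T\ge T_0$, let $\sigma$ on $I_j$ be an index $i$ with $D_{\mathcal V_i}G(jT,T)D_{\mathcal V_i}^\top\succeq\beta I$. This is (4).

b) Apply Lemma 3 with $p=k$. For almost every $(D_1,\dots,D_m)$, the kernels $\mathcal V_i=\operatorname{Ker}D_i$ are complements of $\mathcal W_\circ$, and each $\mathcal Y\in\mathfrak F$ satisfies $\mathcal Y+\mathcal V_i=\mathbb R^q$ for some $i$. Every limit subspace contains such a $\mathcal Y$, so (C) holds.

For openness, note that (C) says $\max_i\lambda_{\min}(P_{\mathcal X}+P_{\mathcal V_i})>0$ for every limit subspace $\mathcal X$. By Lemma 1c), this quantity has a positive minimum over $\mathcal X$. It therefore stays positive when the $\mathcal V_i$ are slightly perturbed. Being a complement of $\mathcal W_\circ$ is also an open condition.

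c) If $\mathcal W_\circ$ is a limit subspace, then $\mathcal W_\circ^\perp\subseteq\mathcal W^\star$ by Lemma 1b), and $w_\perp=D_\circ P_{\mathcal W_\circ^\perp}w$ is uniformly non-PE. Every limit subspace has dimension at least $r$, so $\mathrm{Gr}(r)$ is an $r$-base. It is a manifold of dimension $r(q-r)$, and hence $\mathcal H^{r(q-r)+1}$-null. □

To recover Theorem 1, let $w$ be regular and take $\mathcal W_\circ=\mathcal W$. Every limit subspace contains $\mathcal W$, so (C) holds with $m=1$ for every complement. Even for a regular regressor, part c) can give more. For (1), Theorem 1 extracts nothing, whereas two complements give a scalar PE part and a uniformly non-PE remainder.

The number $r(q-r)+1$ is known from the theory of rank condensers. That many linear maps can be chosen so that each $r$-dimensional subspace is mapped isomorphically by one of them [14], [15]. We claim no novelty for this algebraic fact. Time-varying eigendecompositions of a filtered Gram matrix appear in [7], for regressors of piecewise constant rank and nullspace. Theorem 2 needs no such assumption.

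**Remark 1.** A set of full measure is dense, so in b) and c) all the complements can be taken arbitrarily close to $\mathcal W_\circ^\perp$. The value of $\sigma$ on $I_j$ can be found by maximizing $\lambda_{\min}(D_{\mathcal V_i}G(jT,T)D_{\mathcal V_i}^\top)$ over $i$. It is thus known only after a delay of one dwell time, and we do not claim a causal switching rule.

Next we show that $r$ is the largest possible degree and the only degree of a uniform decomposition. We also remove the regularity hypothesis from the uniqueness result [8, Theorem 3]: regularity is exactly the freedom to use every complement.

**Theorem 3.** *Let $w(t)\in\mathbb R^q$ be bounded, with rank of PE $r$.*

a) *Every PE decomposition has degree at most $r$. It is uniform if and only if $\mathcal W_\circ$ is a limit subspace of dimension $r$.*

b) *A subspace $\mathcal W_\circ$ yields a fixed PE decomposition with each of its complements if and only if $w$ is regular and $\mathcal W_\circ=\mathcal W$.*

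*Proof.* In any PE decomposition $w_\perp$ is non-PE, so $\mathcal W_\circ^\perp\subseteq\mathcal W^\star$.

a) By Theorem 2a), condition (C) holds. Applied to a limit subspace of dimension $r$, it gives $r+(q-k)\ge q$, that is, $k\le r$. The norms of $D_\circ w$ and $P_{\mathcal W_\circ^\perp}w$ are within constant factors of each other. So the decomposition is uniform exactly when $\mathcal W_\circ$ is a limit subspace, and then also $k\ge r$.

b) Sufficiency is Theorem 1. For necessity, suppose $\alpha\in\mathcal W^\star\setminus\mathcal W_\circ^\perp$. Then $\alpha^\perp+\mathcal W_\circ=\mathbb R^q$, so $\alpha^\perp$ contains a complement $\mathcal V$ of $\mathcal W_\circ$. The limit subspace $\alpha^\perp$ violates (C) for this complement, a contradiction. Hence $\mathcal W^\star=\mathcal W_\circ^\perp$. □

By Theorem 2b), a base of finite $\mathcal H^d$ measure allows almost every choice of $d+1$ complements. The next result shows that $d+1$ cannot be replaced by $d$.

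**Theorem 4.** *Let $1\le r<q$, and let $d$ be an integer with $1\le d\le r(q-r)$.*

a) *There is a smooth bounded regressor with rank of PE $r$ and an $r$-base of finite $\mathcal H^d$ measure such that, for any $\mathcal W_\circ\in\mathrm{Gr}(r)$, (C) fails on a non-empty open set of $d$-tuples of complements.*

b) *If $d\le q-r$, there is such a regressor for which (C) fails for every $d$-tuple.*

*Proof.* By Proposition 1, it suffices in each case to give a suitable compact set $\mathfrak F\subseteq\mathrm{Gr}(r)$.

a) Write points of $\mathbb R^q$ as $(x,y)\in\mathbb R^r\times\mathbb R^{q-r}$. Choose a set $E$ of $d$ positions in a $(q-r)\times r$ matrix. Let $\mathcal K\cong[-1,1]^d$ consist of the matrices supported on $E$ with entries in $[-1,1]$. Let $\mathfrak F$ consist of the graphs $\{(x,Kx):x\in\mathbb R^r\}$ with $K\in\mathcal K$. It is a Lipschitz image of the cube.

For $(a,b)\in E$, let $D_{ab}\in\mathbb R^{r\times q}$ send $(x,y)$ to the vector $x$ with its $b$-th entry replaced by $y_a$. This matrix has full row rank, and
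$$\det\left(D_{ab}\begin{bmatrix}I\\K\end{bmatrix}\right)=K_{ab}.$$
Replace each $D_{ab}$ by a nearby $D'_{ab}$, and let $F(K)\in\mathbb R^d$ be the resulting vector of determinants. For all sufficiently small perturbations, $K\mapsto K-F(K)$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point, which is a zero of $F$. The graph of that $K$ violates (C) for the subspaces $\operatorname{Ker}D'_{ab}$.

These tuples of kernels fill a non-empty open subset of $\mathrm{Gr}(q-r)^d$. The tuples of complements of $\mathcal W_\circ$ are open and dense, which proves the claim.

b) Take orthogonal subspaces $\mathcal Z_1,\mathcal Z_2$ of dimensions $r-1$ and $d+1$. Let $\mathfrak F$ consist of the subspaces $\mathcal Z_1\oplus\ell$, where $\ell$ is a line in $\mathcal Z_2$. This is a compact $d$-dimensional manifold.

Given $\mathcal V_1,\dots,\mathcal V_d\in\mathrm{Gr}(q-r)$, each $\mathcal Z_1+\mathcal V_i$ lies in a hyperplane. These $d$ hyperplanes have a common line $\ell\subseteq\mathcal Z_2$. Then $\mathcal Z_1\oplus\ell$ violates (C). □

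Thus $r(q-r)+1$ is the exact worst-case count if almost every tuple is to work. For specially chosen complements, we have shown that the worst-case count lies between $q-r+1$ and $r(q-r)+1$. These bounds agree when $r=1$. We do not determine that count for $1<r<q$.

## IV. Conditions for a Fixed Decomposition

We now ask when the switching can be dropped. The answer depends only on the non-PE set.

**Theorem 5.** *Let $w(t)\in\mathbb R^q$ be bounded, let $\mathcal N\subseteq\mathcal W^\star$ be a subspace of dimension $n$, and put $\mathcal W_\circ=\mathcal N^\perp$. A complement $\mathcal V$ of $\mathcal W_\circ$ yields a fixed PE decomposition if and only if $\mathcal V^\perp\cap\mathcal W^\star=\{0\}$. Almost every complement does so if*
$$\mathcal H^n\big(\{\alpha\in\mathcal W^\star:\|\alpha\|=1\}\big)=0.\tag{5}$$

*Proof.* The equality $\mathcal X+\mathcal V=\mathbb R^q$ is equivalent to $\mathcal X^\perp\cap\mathcal V^\perp=\{0\}$. The first claim therefore follows from Theorem 2a) and Lemma 1b).

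If $n=0$, then (5) says $\mathcal W^\star=\{0\}$. If $n=q$, then $\mathcal V^\perp=\{0\}$. The second claim holds in both cases.

Otherwise, let $\mathfrak F$ be the set of hyperplanes $\alpha^\perp$ with $\alpha\in\mathcal W^\star$ and $\|\alpha\|=1$. The map $\alpha\mapsto I-\alpha\alpha^\top$ is Lipschitz on the unit sphere, so $\mathcal H^n(\mathfrak F)=0$. Apply Lemma 3 with $m=1$, $p=q-1$ and $k=q-n$, so that $c=n$. For almost every $\mathcal V=\operatorname{Ker}D_1$, every such $\alpha$ satisfies $\alpha^\perp+\mathcal V=\mathbb R^q$, that is, $\alpha\notin\mathcal V^\perp$. □

Condition (5) holds whenever $\mathcal W^\star$ is a countable union of subspaces, if $\mathcal N$ is one of the largest dimension. Regularity is the case of a single subspace. One cannot weaken (5) to finite measure, since Proposition 2 has $n=1$ and a curve of finite length.

Every bounded regressor in $\mathbb R^2$ has a fixed decomposition. Indeed, if it is not regular, then $\mathcal W^\star$ contains one line and meets another only at zero. For example, the non-regular regressor of [8] is $w=(\gamma,1-\gamma)$, where $\gamma$ alternates between $0$ and $1$ on intervals of doubling length. It splits as
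$$w=\begin{bmatrix}1\\0\end{bmatrix}\cdot1+\begin{bmatrix}-1\\1\end{bmatrix}(1-\gamma).$$

### A. Regressors Generated by Autonomous Systems

The PE condition for solutions of autonomous systems is studied in [16]. Here we show that many such solutions have a fixed decomposition. A *minimal set* is a non-empty compact invariant set with no proper subset of the same kind. Every non-empty compact invariant set contains one [17].

**Theorem 6.** *Let $x$ be a bounded solution on $[0,\infty)$ of $\dot x=f(x)$, with $f:\mathbb R^n\to\mathbb R^n$ locally Lipschitz. Let $w=\varphi(x)$ with $\varphi:\mathbb R^n\to\mathbb R^q$ continuous. If the $\omega$-limit set $\Omega$ of $x$ contains at most countably many minimal sets, then $w$ has a fixed uniform PE decomposition.*

*Proof.* For a minimal set $M\subseteq\Omega$, put $\mathcal X_M=\operatorname{span}\varphi(M)$. Choose $t_j\to\infty$ with $x(t_j)$ converging to a point of $M$. By continuous dependence, $x(t_j+\cdot)$ converges uniformly on compact intervals to a solution in $M$. Hence $\mathcal X_M$ is a limit subspace, and $\dim\mathcal X_M\ge r$.

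Now let $\mathcal X$ be any limit subspace. Choose $\tau_j$ with $\int_{\tau_j}^{\tau_j+2j}\|P_{\mathcal X^\perp}w\|^2\le1/j$. A subsequence of $x(\tau_j+j+\cdot)$ converges uniformly on compact intervals to a solution $z$ in $\Omega$, and $\varphi(z(t))\in\mathcal X$ for all $t\ge0$. The $\omega$-limit set of $z$ contains a minimal set $M\subseteq\Omega$, and then $\mathcal X_M\subseteq\mathcal X$.

Selecting one $r$-dimensional subspace in each $\mathcal X_M$ therefore gives a countable $r$-base. Apply Theorem 2 with $m=1$ and with $\mathcal W_\circ$ a limit subspace of dimension $r$. □

This covers, for instance, a trajectory attracted to a heteroclinic cycle through finitely many equilibria.

### B. Regressors Generated by Linear Systems

Regressors are often the states of stable filters, and these need not be regular. Let $y$ be smooth with bounded derivatives, and equal alternately to $\sin t$ and $\sin2t$ on intervals whose lengths tend to infinity, with transitions of unit length. Then $(y,\dot y,\ddot y)$ is the state of a stable single-input filter with bounded input. Neither $\ddot y+4y$ nor $\ddot y+y$ is PE, but their difference $3y$ is.

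Conditions for the whole state of a single-input system to be PE are classical [3], [18]. The next result describes the state for an arbitrary bounded input.

**Theorem 7.** *Let $A\in\mathbb R^{q\times q}$ be Hurwitz. Every solution of $\dot w=Aw+Bu$, for every bounded measurable $u$, has a fixed uniform PE decomposition if and only if $\operatorname{rank}B\le1$.*

*Proof.* By Theorems 2a) and 3a), the existence of such a decomposition depends only on the limit subspaces. By Lemma 1d), we may discard vanishing terms and change basis.

($\Leftarrow$) We may take $u$ scalar and $w(0)=0$. Let $n$ be the dimension of the controllable subspace, and put the controllable part in canonical form. Then
$$w=(y,\dot y,\dots,y^{(n-1)},0,\dots,0),$$
and all components are bounded and Lipschitz.

Let $k\in\{0,\dots,n\}$ be the largest integer for which $w_1=(y,\dots,y^{(k-1)})$ is PE. If $k=n$, we are done. Otherwise, by the observation after Lemma 2, some non-trivial combination $z=\sum_{i=0}^ka_iy^{(i)}$ is not PE. Since $w_1$ is PE, $a_k\ne0$. Define
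$$w_2=(z,\dot z,\dots,z^{(n-k-1)},0,\dots,0)\in\mathbb R^{q-k}.$$
Then $(w_1,w_2)=Sw$, where $S$ is triangular with diagonal entries $1$ or $a_k$, and hence invertible.

It remains to show that $w_2$ is uniformly non-PE. Fix $T>0$ and choose $t_j$ with $\int_{t_j}^{t_j+T}z^2\to0$. By the Arzelà–Ascoli theorem, we may assume that $z^{(i)}(t_j+\cdot)$ converges uniformly on $[0,T]$ for each $i\le n-k-1$. The limit for $i=0$ is zero, and each later limit is the derivative of the preceding one. So all the limits vanish, and $\int_{t_j}^{t_j+T}\|w_2\|^2\to0$.

($\Rightarrow$) Suppose $Bu_1$ and $Bu_2$ are independent. Let $u=u_1\cos\theta+u_2\sin\theta$, with $\theta$ as in (1), and let $\bar w=-A^{-1}Bu$. The difference $\xi=w-\bar w$ obeys $\dot\xi=A\xi-\dot{\bar w}$. Since $\dot{\bar w}\to0$, we have $\xi\to0$, so we may replace $w$ by $\bar w$.

The signal $\bar w$ visits every line of the plane $\mathcal Z=A^{-1}B\operatorname{span}\{u_1,u_2\}$ at arbitrarily late times. As $\dot{\bar w}\to0$, all these lines are limit subspaces. Also, $\|\bar w\|$ is bounded away from zero, so $r=1$.

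By Theorem 3a), the complement in a fixed uniform decomposition would be a hyperplane. Every hyperplane contains a line of $\mathcal Z$, so (C) fails. □

## V. A Consequence for Adaptive Control

The degree $r$ has a direct meaning for the gradient law $\dot{\hat\psi}=-\Gamma ww^\top(\hat\psi-\psi)$, with $\Gamma\succ0$. Let $\Phi(t,t_0)$ be the transition matrix of the scaled error $x=\Gamma^{-1/2}(\hat\psi-\psi)$. The proof below combines the classical estimate of [2] with exterior powers, as in [19].

**Theorem 8.** *Let $w(t)\in\mathbb R^q$ be bounded, with rank of PE $r$.*

a) *If $r\ge1$, there are $C,\lambda>0$ such that $s_{q-r+1}(\Phi(t,t_0))\le Ce^{-\lambda(t-t_0)}$ for all $t\ge t_0\ge0$.*

b) *If $r<q$, then $\sup_{t_0\ge0}s_{q-r}(\Phi(t_0+T,t_0))=1$ for every $T>0$.*

*Proof.* By Lemma 1d), we may replace $w$ by $\Gamma^{1/2}w$. Then $\dot x=-ww^\top x$, so $\|\Phi(t,t_0)\|\le1$ for $t\ge t_0$. Put $\mu=\sup\|w\|$, $x_0=x(t_0)$ and $\Phi=\Phi(t_0+T,t_0)$. All integrals are over $[t_0,t_0+T]$.

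a) By Lemma 1e), choose $\beta,T>0$ with $s_r(G(t_0,T))\ge\beta$ for all $t_0$. Define $E\ge0$ by
$$E^2=\int(w^\top x)^2=\tfrac12\big(\|x_0\|^2-\|\Phi x_0\|^2\big).$$
On this interval $\|x(t)-x_0\|\le\mu\sqrt T\,E$. The triangle inequality in $L^2$ then gives $\big(\int(w^\top x_0)^2\big)^{1/2}\le(1+\mu^2T)E$. Therefore
$$I-\Phi^\top\Phi\succeq\frac{2T}{(1+\mu^2T)^2}\,G(t_0,T).$$
It follows that $s_{q-r+1}(\Phi)\le\rho$ for some $\rho\in(0,1)$ independent of $t_0$.

The product of the $q-r+1$ largest singular values is the norm of an exterior power, so it is submultiplicative. It is at most $\rho$ over an interval of length $T$, and at most one over any interval. Hence
$$s_{q-r+1}(\Phi(t,t_0))^{q-r+1}\le\rho^{\lfloor(t-t_0)/T\rfloor}.$$

b) Let $\mathcal X$ be a limit subspace of dimension $r$, and let $x_0\in\mathcal X^\perp$ be a unit vector. The difference $\xi=x-x_0$ satisfies $\dot\xi=-ww^\top\xi-ww^\top x_0$ with $\xi(t_0)=0$. Variation of constants gives
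$$\|\Phi x_0-x_0\|\le\mu\sqrt T\Big(\int\|P_{\mathcal X^\perp}w\|^2\Big)^{1/2}.$$
The right side has infimum zero over $t_0$. So $\Phi$ comes arbitrarily close to the identity on a subspace of dimension $q-r$. Together with $\|\Phi\|\le1$, this proves the claim. □

Exactly $r$ singular values therefore decay exponentially, uniformly in the initial time. As (1) shows, $\dim\mathcal W$ can undercount them even for a regular regressor.

## VI. Conclusion

Every bounded regressor splits into a PE part of dimension $r$ and a uniformly non-PE part, once the complement may switch among at most $r(q-r)+1$ subspaces. Condition (C) identifies the complements that work. Regularity is the special case in which some subspace works with each of its complements and no switching. Some smooth regressors require switching, but the states of stable single-input linear systems with bounded inputs never do.
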